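# Absolute integrability of Mercer kernels fails generically in stable RKHSs whose widths are not 4-summable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reproducing kernel Hilbert space (RKHS) over the positive real line is called stable if all its elements are absolutely integrable. Such spaces are used to model the impulse responses of BIBO stable linear systems. Absolute integrability of the kernel guarantees stability, and Bisiacco and Pillonetto have constructed a Mercer kernel which disproves the converse. This note determines which stable RKHSs with a Mercer kernel give such a counterexample when the norm may be replaced by an equivalent one. Either all the equivalent Hilbert norms have absolutely integrable kernels, or a Baire generic one does not. In the second case, the space also has a closed subspace which, even as a set of functions, is induced by no absolutely integrable kernel. A necessary and sufficient test separates the two cases. If $d_n$ are the Gelfand widths of the unit ball in $\mathcal L_1$, the first case holds when $\sum d_n^2/\sqrt n<\infty$ and the second when $\sum d_n^4=\infty$. Both conditions are optimal. An explicit criterion is obtained for modulated stationary kernels whose correlation has a summable envelope. For instance, the Gaussian kernel damped by $(1+t)^{-\beta}$ induces a stable space of the second kind exactly when $1/2<\beta\le 3/4$.

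## 1 Introduction

Every positive semidefinite kernel determines a Hilbert space of functions, its reproducing kernel Hilbert space (RKHS) [1]. Regularization in these spaces underlies smoothing splines and many machine learning algorithms [22]. It was brought to linear system identification in [18], see also [17]. There the unknown function is an impulse response, and BIBO stability is imposed by choosing a *stable* RKHS, that is, one contained in the space $\mathcal L_1$ of absolutely integrable functions on $\mathbb R_+$.

Let $K$ be a real Mercer (continuous) kernel on $\mathbb R_+^2$, with RKHS $\mathcal H$. By [6,8], $\mathcal H$ is stable if and only if the integral operator of $K$ maps $\mathcal L_\infty$ into $\mathcal L_1$. In practice one usually checks the stronger condition
$$\|K\|_1:=\int_{\mathbb R_+^2}|K(s,t)|\,ds\,dt<\infty. \tag{1}$$

Bisiacco and Pillonetto proved that (1) is not necessary, first in discrete-time [3] and then for Mercer kernels [2]. Their counterexample is block diagonal, with finite-rank blocks. Other forms of the stability test are given in [4,5]. The condition $\int\sqrt{K(t,t)}\,dt<\infty$, which is strictly stronger than (1), is studied in [13], and a notion weaker than stability in [16]. Several stable RKHSs are identified with weighted Sobolev spaces in [9].

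These works do not say whether the phenomenon in [2] is confined to specially built spaces. Moreover, stability depends only on which functions belong to $\mathcal H$, while (1) depends also on the norm. So we ask: *which stable spaces are induced by some kernel that violates (1)?*

Call a *kernel for* $\mathcal H$ any kernel whose RKHS consists of the same functions as $\mathcal H$. With $K_t=K(\cdot,t)$, and for $A$ bounded and self-adjoint on $\mathcal H$, let
$$K_A(s,t)=\langle AK_s,K_t\rangle. \tag{2}$$
As recalled in Section 2, the kernels for $\mathcal H$ are the $K_A$ such that $A\ge aI$ for some $a>0$. They are all Mercer kernels, and we give them the topology of the operator norm of $A$. Let $\mathcal U$ be the set of symmetric measurable functions $U:\mathbb R_+^2\to[-1,1]$.

**Theorem 1.** *A stable RKHS $\mathcal H$ with a Mercer kernel is of exactly one of the following two types.*

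*(I) All the kernels for $\mathcal H$, and for every RKHS contained in $\mathcal H$, are absolutely integrable.*

*(II) The kernels for $\mathcal H$ that are not absolutely integrable form a dense $G_\delta$ set. In addition, $\mathcal H$ contains a closed subspace, and also a dense RKHS, for which no kernel is absolutely integrable.*

*The space is of type (I) if and only if there are an orthonormal basis $\{f_k\}$ and numbers $w_k>0$, with $\sum w_k<\infty$, such that*
$$\sup_{U\in\mathcal U}\ \sum_{k,l}\frac{1}{w_k+w_l}\Big(\int_{\mathbb R_+^2}U(s,t)f_k(s)f_l(t)\,ds\,dt\Big)^2<\infty. \tag{3}$$

The original kernel of a type (II) space may satisfy (1), but an arbitrarily small relative change of the norm then destroys this property.

The type is almost determined by the size of the space. Define the Gelfand widths
$$d_n=\inf_{\operatorname{codim}E<n}\ \sup\{\|f\|_1: f\in E,\ \|f\|\le1\},\qquad n\ge1,$$
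where $E$ runs over closed subspaces of $\mathcal H$. Thus $d_n$ is the least worst-case $\mathcal L_1$ error with which the unit ball can be recovered from $n-1$ linear measurements. The symbol $\asymp$ denotes equality up to constant factors.

**Theorem 2.** *Let $\mathcal H$ be a stable RKHS with a Mercer kernel.*

*(a) If $\sum d_n^4=\infty$, then $\mathcal H$ is of type (II).*

*(b) If $\sum d_n^2/\sqrt n<\infty$, then $\mathcal H$ is of type (I).*

*Both conditions are optimal. Namely, let $\alpha_n>0$ be nonincreasing and tend to zero.*

*(c) If $\sum\alpha_n^4<\infty$, some stable RKHS with a $C^\infty$ kernel has $d_n\asymp\alpha_n$ and is of type (I).*

*(d) If $\sum\alpha_n^2/\sqrt n=\infty$, some stable RKHS with a $C^\infty$ kernel has $d_n\asymp\alpha_n$, and no kernel for it is absolutely integrable.*

In particular, a space with $d_n\asymp n^{-\gamma}$ gives a counterexample if and only if $\gamma\le1/4$.

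The last result is an explicit criterion for the kernels
$$K(s,t)=b(s)\,b(t)\,\rho\big(\tau(s)-\tau(t)\big). \tag{4}$$
Here $b,\tau:\mathbb R_+\to\mathbb R$ are arbitrary continuous functions. The function $\rho:\mathbb R\to\mathbb R$ is continuous and positive semidefinite, with $\rho(0)=1$ and
$$C:=\sum_{n\in\mathbb Z}\kappa_n<\infty,\qquad \kappa_n:=\max_{|x-n|\le1}|\rho(x)|. \tag{5}$$
For $\tau(t)=t$ these are amplitude modulated kernels in the sense of [7]. They include the TC, DC and second-order stable spline kernels [9]. For $n\in\mathbb Z$, let
$$B_n=\{t\ge0: n\le\tau(t)<n+1\},\qquad \mu_n=\int_{B_n}|b(t)|\,dt .$$

**Theorem 3.** *Under (5), the RKHS of (4) is stable if and only if $\sum\mu_n^2<\infty$. In this case, let $\mu_1^*\ge\mu_2^*\ge\dots$ be the nonincreasing rearrangement of the $\mu_n$. The space is of type (II) if and only if*
$$\sum_{p\ge1}\sqrt p\,(\mu_p^*)^2=\infty. \tag{6}$$

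The theorem of [2] follows from Theorem 2(d), and also from Theorem 3. The three results are proved in the next three sections.

## 2 The two types of stable RKHSs

We first fix some notation and recall some standard facts. The symbol $\|\cdot\|$ denotes the norm of $\mathcal H$ or the operator norm, and $\|\cdot\|_{\rm tr}$ is the trace norm. We write $(g\otimes h)f=\langle h,f\rangle g$. Since $K$ is continuous, so is $t\mapsto K_t$. Hence $\mathcal H$ is separable, and its elements and all the functions (2) are continuous. If $\mathcal H$ is stable, the closed graph theorem gives
$$\|f\|_1\le d_1\|f\|,\qquad d_1<\infty .$$

Let $\mathcal H'\subset\mathcal H$ be an RKHS. The inclusion $J:\mathcal H'\to\mathcal H$ is bounded, again by the closed graph theorem. The kernel sections of $\mathcal H'$ are the $J^*K_t$, so its kernel is $K_A$ with $A=JJ^*$, cf. [1]. If $J$ is onto, then $A\ge aI$ for some $a>0$. Conversely, for any such $A$, the inner product $\langle A^{-1}f,g\rangle$ has kernel $K_A$.

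The proof of Theorem 1 depends on the quantity
$$\Gamma=\sup\{\|K_A\|_1: A=A^*,\ \|A\|\le1\}.$$
It is a symmetric version of the injective-to-projective norm of the tensor square of the embedding $\mathcal H\subset\mathcal L_1$. Such norms are studied in Banach space theory, see e.g. [12]. If $\Gamma<\infty$, the preceding remarks give (I). In the next two subsections we assume $\Gamma=\infty$ and prove (II).

### 2.1 Generic kernels

In the Banach space of bounded self-adjoint operators, the sets $\{A:\|K_A\|_1\le m\}$, $m\in\mathbb N$, are closed by Fatou's lemma. If one of them contained a closed ball of radius $r>0$, the triangle inequality would give $\Gamma\le2m/r$. So they all have empty interior. By Baire's theorem, $\{A:\|K_A\|_1=\infty\}$ is a dense $G_\delta$ set. The positive invertible operators form an open subset of this Banach space, and the first statement in (II) follows.

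### 2.2 Subspaces with no absolutely integrable kernel

For $U\in\mathcal U$ with bounded support, define
$$X_U=\int_{\mathbb R_+^2}U(s,t)\,K_s\otimes K_t\,ds\,dt .$$
The integral converges in trace norm, since $K_s\otimes K_t$ is continuous in that norm. The operator $X_U$ is self-adjoint, and $|\langle X_Uf,g\rangle|\le\|f\|_1\|g\|_1$. Therefore
$$\|X_U\|\le d_1^2,\qquad \operatorname{tr}(AX_U)=\int_{\mathbb R_+^2}UK_A\le\|K_A\|_1. \tag{7}$$
Take for $U$ the sign of $K_A$ on a large square. Since $\Gamma=\infty$, this shows that $\|X_U\|_{\rm tr}$ can be arbitrarily large.

We use a gliding hump construction. It produces operators $X_j=X_{U_j}$ and finite-dimensional subspaces $E_j,F_j$, starting from $F_0=\{0\}$. Given $F_{j-1}$, let $m_j$ be its dimension, let $Q$ be the orthogonal projection onto $F_{j-1}^\perp$, and put
$$\theta_j=2m_jd_1^2+2 .$$
For every $X=X_U$ one has $X-QXQ=(I-Q)X+QX(I-Q)$, whose trace norm is at most $2m_jd_1^2$. Hence $\|QXQ\|_{\rm tr}$ can also be arbitrarily large.

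After replacing $U$ with $-U$ if needed, we find $X_j$ such that finitely many positive eigenvalues of $QX_jQ$ have sum at least $j\theta_j$. Let $E_j\subset F_{j-1}^\perp$ be the span of the corresponding eigenvectors, with orthogonal projection $P_j$. Then
$$P_jX_jP_j\ge0,\qquad \operatorname{tr}(P_jX_jP_j)\ge j\theta_j. \tag{8}$$
Let $F_j$ be spanned by $F_{j-1}$, by $E_j$ and by finitely many eigenvectors of $X_j$. We take enough of them to have $\|X_j\Pi\|_{\rm tr}\le1$ for every orthogonal projection $\Pi$ with range in $F_j^\perp$.

The $E_j$ are mutually orthogonal. Let $E$ be their closed span, with orthogonal projection $P$. The projection $\sum_{i<j}P_i$ has rank at most $m_j$, and $\sum_{i>j}P_i$ has range in $F_j^\perp$. So $\|X_j(P-P_j)\|_{\rm tr}\le m_jd_1^2+1$. From
$$PX_jP-P_jX_jP_j=(P-P_j)X_jP+P_jX_j(P-P_j)$$
we obtain
$$\|PX_jP-P_jX_jP_j\|_{\rm tr}\le\theta_j. \tag{9}$$

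If an RKHS has the same elements as $E$, its inclusion $J$ is an isomorphism onto $E$. So every kernel for $E$ is some $K_A$ with $A=PAP\ge aP$ and $a>0$. For every such $A$, (7), (8) and (9) give
$$\|K_A\|_1\ge\operatorname{tr}(APX_jP)\ge(aj-\|A\|)\,\theta_j\qquad\text{for all } j. \tag{10}$$
Hence $\|K_A\|_1=\infty$, and $E$ is the required closed subspace.

To obtain a dense RKHS, let $\Delta\ge0$ be a trace class operator which vanishes on $E$ and is injective on $E^\perp$. Then $R=P+\Delta$ is injective and self-adjoint. Its range, with norm $\|R^{-1}f\|$, is an RKHS dense in $\mathcal H$. The kernels for it are the $K_{RAR}$ with $A\ge aI$, $a>0$.

The operator $S=RAR-PAP$ is self-adjoint and trace class, so its spectral decomposition gives $\|K_S\|_1\le d_1^2\|S\|_{\rm tr}<\infty$. On the other hand, $\|K_{PAP}\|_1=\infty$ by (10). Thus $\|K_{RAR}\|_1=\infty$, and (II) is established.

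### 2.3 The necessary and sufficient test

It remains to show that the test (3) is equivalent to $\Gamma<\infty$. Write $U_{kl}$ for the integral in (3). For a finite symmetric matrix $c$, put $A_c=\sum c_{kl}f_k\otimes f_l$.

Suppose that the supremum in (3) is $M<\infty$, and let $\|c\|\le1$. The rows of $c$ have Euclidean norm at most one. With $U=\operatorname{sign}K_{A_c}$, the Cauchy–Schwarz inequality gives
$$\|K_{A_c}\|_1^2=\Big(\sum_{k,l} c_{kl}U_{kl}\Big)^2\le M\sum_{k,l}(w_k+w_l)c_{kl}^2\le2M\sum_kw_k .$$
Every $K_A$ is the pointwise limit of the functions obtained from the finite sections of $A$. So $\Gamma<\infty$ by Fatou's lemma.

For the converse we use the noncommutative Grothendieck inequality of Pisier and Haagerup [19,11]. It states that, for a bounded bilinear form $V$ on the product of two C\*-algebras, there are states $\varphi_1,\varphi_2$ on the first and $\psi_1,\psi_2$ on the second such that
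$$|V(x,y)|^2\le\|V\|^2\big(\varphi_1(x^*x)+\varphi_2(xx^*)\big)\big(\psi_1(y^*y)+\psi_2(yy^*)\big).$$

Assume $\Gamma<\infty$ and $\mathcal H\neq\{0\}$. Take the compact operators on the complexification of $\mathcal H$ as the first algebra, and the complex $\mathcal L_\infty(\mathbb R_+^2)$ as the second. For real compact operators $Z_1,Z_2$, let
$$V(Z_1+iZ_2,U)=\int_{\mathbb R_+^2}U\,(K_{S_1}+iK_{S_2}),\qquad S_r=\tfrac12(Z_r+Z_r^*).$$
This form is bilinear and has norm at most $2\Gamma$. States on the compact operators are given by positive trace class operators. Taking their real parts, we find a positive trace class operator $D$ on $\mathcal H$ such that
$$\|K_A\|_1^2\le\operatorname{tr}(DA^2) \tag{11}$$
for all compact self-adjoint $A$ on $\mathcal H$.

Let $\{f_k\}$ be an orthonormal eigenbasis of $D$, and let $w_k$ be the $k$-th eigenvalue plus $2^{-k}$. Given $U\in\mathcal U$ and $m$, put
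$$c_{kl}=\frac{U_{kl}}{w_k+w_l}\quad(k,l\le m),\qquad \Sigma=\sum_{k,l\le m}\frac{U_{kl}^2}{w_k+w_l}.$$
By (11),
$$\Sigma^2\le\|K_{A_c}\|_1^2\le\sum_{k,l\le m}w_kc_{kl}^2=\Sigma/2 .$$
So the supremum in (3) is at most $1/2$. Theorem 1 is proved.

## 3 The threshold on the widths

From now on, $\epsilon_k$ and $\epsilon_k'$ are independent random signs. We use Khintchine's inequality, with the constant of [21], and Minkowski's inequality:
$$\tfrac1{\sqrt2}\Big(\sum c_k^2\Big)^{1/2}\le\mathbb E\Big|\sum\epsilon_kc_k\Big|\le\Big(\sum c_k^2\Big)^{1/2}, \tag{12}$$
$$\int\Big(\sum g_k^2\Big)^{1/2}\ge\Big(\sum\Big(\int|g_k|\Big)^2\Big)^{1/2}. \tag{13}$$

A finite-dimensional stable space is clearly of type (I), and its widths eventually vanish. So we assume $\dim\mathcal H=\infty$. Then $d_n>0$: on a fixed $n$-dimensional subspace $\|\cdot\|_1$ is a norm, and this subspace meets every subspace of codimension less than $n$ nontrivially.

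### 3.1 Slowly decaying widths

We apply the argument of Orlicz on unconditional convergence in $\mathcal L_1$ [15]. By the definition of $d_n$, we can choose inductively orthonormal $f_1,f_2,\dots$ with $\|f_n\|_1\ge d_n/2$. The operator $\sum_{n\le m}\epsilon_nf_n\otimes f_n$ is self-adjoint and has norm one. By (12) and (13),
$$\Gamma\ge\mathbb E\int_{\mathbb R_+^2}\Big|\sum_{n\le m}\epsilon_nf_n(s)f_n(t)\Big|\,ds\,dt\ge\frac1{\sqrt2}\Big(\sum_{n\le m}\|f_n\|_1^4\Big)^{1/2}.$$
If $\sum d_n^4=\infty$, then $\Gamma=\infty$. This proves (a).

### 3.2 Rapidly decaying widths

Let $G\subset\mathcal H$ have orthonormal basis $g_1,\dots,g_m$, and suppose that $\|f\|_1\le\delta\|f\|$ on $G$. Its kernel is $K^G(s,t)=\sum g_k(s)g_k(t)$. The section at $s$ belongs to $G$ and has norm $(\sum g_k(s)^2)^{1/2}$. By (12),
$$\|K^G\|_1\le\delta\int_0^\infty\Big(\sum g_k(s)^2\Big)^{1/2}ds\le\sqrt2\,\delta\ \mathbb E\Big\|\sum\epsilon_kg_k\Big\|_1\le\sqrt{2m}\,\delta^2. \tag{14}$$
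This is a form of the classical bound on the 1-summing norm of Euclidean space [10]. We combine it with a dyadic decomposition, as is usual in the theory of $s$-numbers [20].

Assume $\sum d_n^2/\sqrt n<\infty$, so that $d_n\to0$. For $j\ge0$, choose a closed subspace $V_j$ of codimension less than $2^j$ on which $\|f\|_1\le2d_{2^j}\|f\|$. Let $G_j$ be the orthogonal complement of $V_0\cap\dots\cap V_{j+1}$ in $V_0\cap\dots\cap V_j$. Then $\dim G_j<2^{j+1}$.

Since $V_0=\mathcal H$ and $\bigcap V_j=\{0\}$, the space $\mathcal H$ is the orthogonal sum of the $G_j$. Thus $K=\sum K^{G_j}$ pointwise. From (14) and the monotonicity of $d_n$,
$$\|K\|_1\le8\sum_{j\ge0}2^{j/2}d_{2^j}^2\le16\sum_{n\ge1}\frac{d_n^2}{\sqrt n}<\infty .$$
An equivalent norm changes the widths by at most a constant factor. So every kernel for $\mathcal H$ is absolutely integrable, and Theorem 1 gives (b).

### 3.3 From sequences to continuous-time

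The examples for (c) and (d) use two ingredients from [3,2]: the matrix whose rows are all the sign vectors, and its transfer to $\mathbb R_+$ through disjoint bumps.

Let $\sigma^1,\sigma^2,\dots$ be sequences, with $\sigma^h$ supported in a finite set $S_h\subset\mathbb N$. For each $h$, choose nonnegative $C^\infty$ functions $\chi_{h,v}$, $v\in\{\pm1\}^{S_h}$, with disjoint compact supports in $(h,h+1)$ and with integrals $2^{-|S_h|}$. For $x\in\ell_2$, let
$$f_x(t)=\sum_h\sum_v\chi_{h,v}(t)\sum_{k\in S_h}\sigma^h_kv_kx_k=:\langle x,\phi(t)\rangle_{\ell_2}.$$
The sum is locally finite, so $\phi$ is $C^\infty$. By (12),
$$\frac{\nu(x)}{\sqrt2}\le\|f_x\|_1\le\nu(x),\qquad \nu(x):=\sum_h\Big(\sum_k(\sigma_k^hx_k)^2\Big)^{1/2}. \tag{15}$$
If $0<\nu(x)<\infty$ for all $x\ne0$, then $x\mapsto f_x$ identifies $\ell_2$ with a stable RKHS. Its kernel $\langle\phi(s),\phi(t)\rangle_{\ell_2}$ is $C^\infty$.

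Let $A$ be bounded and self-adjoint on $\ell_2$. The integral of $|K_A|$ over $(h,h+1)\times(l,l+1)$ is
$$T_{hl}=\mathbb E\Big|\sum_{k,m}\sigma_k^hA_{km}\sigma_m^l\,\epsilon_k\epsilon_m'\Big| .$$
We bound it from above by the second moment. From below we apply (12) to $\epsilon'$, then (13), then (12) to $\epsilon$. The result is
$$\frac14\sum_{k,m}(\sigma_k^hA_{km}\sigma_m^l)^2\le T_{hl}^2\le\sum_{k,m}(\sigma_k^hA_{km}\sigma_m^l)^2. \tag{16}$$

### 3.4 Optimality of the two conditions

Given $\alpha$, choose $1=n_1<n_2<\dots$ with $\alpha_{n_{h+1}}\le\alpha_{n_h}/2$. For (c), require also that $\sum_{k\ge n_h}\alpha_k^4\le4^{-h}$ when $h\ge2$. Let
$$\sigma^h_k=\alpha_k\ \text{ if } n_h\le k<n_{h+1},\qquad \sigma_k^h=0\ \text{ otherwise}. \tag{17}$$

If $x$ is supported on $k\ge n$, and $n_h\le n<n_{h+1}$, then
$$\nu(x)\le(\alpha_n+\alpha_{n_{h+1}}+\alpha_{n_{h+2}}+\dots)\|x\|\le3\alpha_n\|x\| .$$
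If $x$ is supported on $k\le n$, then $\nu(x)\ge\alpha_n\|x\|$. Every subspace of codimension less than $n$ contains a nonzero vector of the latter kind. By (15), the space is stable and
$$\alpha_n/\sqrt2\le d_n\le3\alpha_n .$$

Consider (c), and let $\|A\|\le1$. The rows and columns of $A$ have norm at most one. By (16) and the Cauchy–Schwarz inequality,
$$T_{hl}^2\le\Big(\sum_{k,m}(\sigma^h_k)^4A_{km}^2\Big)^{1/2}\Big(\sum_{k,m}(\sigma^l_m)^4A_{km}^2\Big)^{1/2}\le\|\sigma^h\|_{\ell_4}^2\|\sigma^l\|_{\ell_4}^2 .$$
Since $\|\sigma^h\|_{\ell_4}\le2^{-h/2}$ for $h\ge2$, we get $\Gamma\le(\sum_h\|\sigma^h\|_{\ell_4})^2<\infty$. This proves (c).

For (d), define for $j\ge0$
$$I_j=\{2^j,\dots,2^{j+1}-1\},\qquad \delta_j=\alpha_{2^{j+1}}^2-\alpha_{2^{j+2}}^2 .$$
Interleave the sequences (17) with the sequences $\sqrt{\delta_j}\,\mathbf 1_{I_j}$. If $x$ is supported on $k\ge n$, with $n\in I_j$, the new sequences add to $\nu(x)$ at most
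$$\Big(\sum_{i\ge j}\delta_i\Big)^{1/2}\|x\|=\alpha_{2^{j+1}}\|x\|\le\alpha_n\|x\| .$$
So the space is stable and $\alpha_n/\sqrt2\le d_n\le4\alpha_n$.

Let $A\ge aI$ with $a>0$, so that $A_{kk}\ge a$. Apply the lower bound in (16) to the diagonal squares of the new sequences. This gives
$$\|K_A\|_1\ge\frac a2\sum_j2^{j/2}\delta_j .$$
The series diverges, because
$$4\sum_i2^{i/2}\delta_i\ge\sum_i\delta_i\sum_{j\le i}2^{j/2}=\sum_j2^{j/2}\alpha_{2^{j+1}}^2\ge\frac1{\sqrt2}\sum_{n\ge2}\frac{\alpha_n^2}{\sqrt n}=\infty .$$
This proves (d), and hence Theorem 2.

## 4 The counterexamples from stationary kernels

Let $K$ be given by (4). Write $\rho(x-y)=\langle\psi_x,\psi_y\rangle$, with $\psi_x$ the kernel sections in the RKHS of $\rho$. Then $t\mapsto b(t)\psi_{\tau(t)}$ is a feature map for $K$. So $g\mapsto b\cdot(g\circ\tau)$ is a contraction from the RKHS of $\rho$ into $\mathcal H$. It maps $\psi_x$ to
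$$h_x(t)=b(t)\rho(\tau(t)-x),$$
and $K_s=b(s)h_{\tau(s)}$. For any points $x_n\in[n,n+1)$ and any finitely supported $c$, condition (5) gives
$$\Big\|\sum c_nh_{x_n}\Big\|^2\le\sum_{n,m}|c_n||c_m|\kappa_{n-m}\le C\sum c_n^2. \tag{18}$$

Fix an integer $L\ge1$ such that $\rho\ge1/2$ on $[0,1/L]$, and split $[n,n+1)$ into $L$ equal intervals. The preimage under $\tau$ of one of them carries at least a fraction $1/L$ of the integral $\mu_n$. Let $x_n$ be its left endpoint and $f_n=h_{x_n}$. Then
$$\int_{B_n}|f_n|\ge\frac{\mu_n}{2L},\qquad \int_{B_m}|f_n|\le\kappa_{m-n}\,\mu_m. \tag{19}$$

### 4.1 Stability

If $\sum\mu_n^2<\infty$, then $\|K\|_1\le\sum\mu_n\mu_m\kappa_{n-m}\le C\sum\mu_n^2$, so $\mathcal H$ is stable.

Conversely, let $\mathcal H$ be stable. On $B_n$ we use $\mathbb E|\sum_m\epsilon_mc_mf_m(t)|\ge|c_nf_n(t)|$. By (18) and (19),
$$\frac1{2L}\sum|c_n|\mu_n\le\mathbb E\Big\|\sum\epsilon_nc_nf_n\Big\|_1\le d_1\Big(C\sum c_n^2\Big)^{1/2}$$
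for every finitely supported $c$. Hence $\sum\mu_n^2<\infty$.

We now assume stability, and choose distinct indices $n(1),n(2),\dots$ with $\mu_{n(p)}=\mu_p^*$. Sets $B_n$ with $\mu_n=0$ contribute nothing to the integrals below.

### 4.2 The upper bound

Let $A=A^*$ with $\|A\|\le1$. For each $p$ with $\mu_p^*>0$, draw independent points $s_p,t_p$ in $B_{n(p)}$ with density $|b|/\mu_p^*$. Then
$$\|K_A\|_1=\mathbb E\sum_{p,q}\mu_p^*\mu_q^*|Z_{pq}|,\qquad Z_{pq}=\langle Ah_{\tau(s_p)},h_{\tau(t_q)}\rangle .$$
By (18), $Z$ has operator norm at most $C$. Thus its rows and columns have Euclidean norm at most $C$. We treat $q\ge p$ and $p\ge q$ separately and apply the Cauchy–Schwarz inequality twice:
$$\begin{aligned}\|K_A\|_1&\le2C\sum_p\mu_p^*\Big(\sum_{q\ge p}(\mu_q^*)^2\Big)^{1/2}\\&\le2C\Big(\sum_p\sqrt p\,(\mu_p^*)^2\Big)^{1/2}\Big(\sum_q(\mu_q^*)^2\sum_{p\le q}p^{-1/2}\Big)^{1/2}\\&\le2\sqrt2\,C\sum_p\sqrt p\,(\mu_p^*)^2 .\end{aligned}$$
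So $\Gamma<\infty$ when (6) fails.

### 4.3 The lower bound

As in Littlewood's work on bilinear forms [14], we use orthogonal matrices whose entries have equal modulus. Let $W$ be block diagonal, with blocks indexed by the sets $I_0,\dots,I_N$ of Section 3.4. The $j$-th block is the $j$-th Kronecker power of $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. It is symmetric and orthogonal, with entries $\pm2^{-j/2}$. By (18), the self-adjoint operator
$$A=\sum_{p,q}W_{pq}\,\epsilon_p\epsilon_q\,f_{n(p)}\otimes f_{n(q)}$$
has norm at most $C$. For $p\ne q$,
$$\mathbb E|K_A(s,t)|\ge\big|\mathbb E[\epsilon_p\epsilon_qK_A(s,t)]\big|=|W_{pq}|\,\big|f_{n(p)}(s)f_{n(q)}(t)+f_{n(q)}(s)f_{n(p)}(t)\big| .$$
By (19) and $\kappa_n\le1$, it follows that
$$\mathbb E\int_{B_{n(p)}\times B_{n(q)}}|K_A|\ge|W_{pq}|\,\mu_p^*\mu_q^*\Big(\frac1{4L^2}-\kappa_{n(p)-n(q)}\Big).$$
This holds for $p=q$ too, since $\kappa_0=1$ makes the right side nonpositive. Summing over $p$ and $q$,
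$$C\,\Gamma\ge\frac1{4L^2}\sum_{j\le N}2^{-j/2}\Big(\sum_{p\in I_j}\mu_p^*\Big)^2-C\sum_n\mu_n^2 .$$
Finally, by monotonicity,
$$2^{-j/2}\Big(\sum_{p\in I_j}\mu_p^*\Big)^2\ge2^{3j/2}(\mu^*_{2^{j+1}})^2\ge\frac14\sum_{p\in I_{j+1}}\sqrt p\,(\mu_p^*)^2 .$$
Letting $N\to\infty$, we see that (6) implies $\Gamma=\infty$. Theorem 3 is proved.

### 4.4 Sobolev and Gaussian spaces

Take $\tau(t)=t$ and $b(t)=(1+t)^{-\beta}$ with $\beta>0$, so that $\mu_p^*\asymp p^{-\beta}$. For every $\rho$ as in (5), the space is

- unstable for $\beta\le1/2$;
- stable and of type (II) for $1/2<\beta\le3/4$;
- stable and of type (I) for $\beta>3/4$.

For comparison, the diagonal condition of [13] holds only for $\beta>1$. With $\rho(x)=e^{-|x|}$, the space consists of the $f$ such that $(1+t)^\beta f$ belongs to the Sobolev space $W^{1,2}(\mathbb R_+)$ [9].

With $\rho(x)=e^{-x^2}$, one can represent $\psi_x$ as $(e^{-x^2}(\sqrt2x)^n/\sqrt{n!})_{n\ge0}\in\ell_2$. So $t\mapsto K_t$ is real analytic, and so is every $K_A$. The Gaussian kernel is strictly positive definite, and this property passes to $K_{R^2}$ for the injective operator $R$ of Section 2.2. Taking $\beta=3/4$, we obtain a real analytic and strictly positive definite stable kernel whose set of functions is induced by no absolutely integrable kernel.

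## 5 Conclusions

The gap between stability and absolute integrability found in [2] appears in every stable RKHS with a Mercer kernel and with $\sum d_n^4=\infty$. In each such space, a generic equivalent norm violates (1), and some closed subspace violates it under every equivalent Hilbert norm. The gap cannot appear when $\sum d_n^2/\sqrt n<\infty$. Between these two conditions the order of the widths does not determine the type. There it is decided by the test (3) or, for the kernels (4) satisfying (5), by the series (6).
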